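# The optimal cost of choosing the probabilities in stochastic Kaczmarz type methods for large systems of ill-posed equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The performance of a stochastic Kaczmarz method depends on the probabilities with which it draws the equations, and the best probabilities depend on the unknown solution. We determine what it costs not to know them. Consider $N$ linear equations $A_ix=y_i$ in Hilbert spaces, with $\|A_i\|\le 1$ and known noise level $\delta\le E$. Suppose that the solution satisfies a Hölder source condition of order $0<\nu\le 1/2$ and radius $E$ with respect to $\sum_i q_iA_i^*A_i$, for an *unknown* probability vector $q$. We prove that the minimax mean square error after $k\ge N$ applications of individual operators or their adjoints is, up to absolute constants,

$$E^2\Big(\frac{N^3}{k^3}+\frac N{k^2}\Big)^{2\nu}+E^2\Big(\frac\delta E\Big)^{\frac{4\nu}{2\nu+1}}.$$

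This rate is attained by a stochastic Kaczmarz type method that computes its probabilities from accumulated residuals. It uses neither $q$, $\nu$ nor $E$, and needs no stopping rule. The lower bound holds in infinite dimensional spaces, for all algorithms whose random draws take finitely many values. If the equations are selected in advance, for instance cyclically or with fixed probabilities, the first term cannot be better than $E^2(N/k)^{4\nu}$.

Keywords: ill-posed problems, stochastic Kaczmarz method, adaptive sampling, oracle inequality, complexity

## 1. Introduction

Kaczmarz's method [17] treats a linear system one equation at a time. This makes it attractive for inverse problems with very many measurements, where a single evaluation of the full residual is already expensive. Strohmer and Vershynin [25] showed that drawing the equations at random, with probabilities proportional to the squared row norms, leads to an explicit convergence rate.

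Our starting point is the article of Rabelo, Saporito and Leitão [23], who sought an efficient stochastic Kaczmarz method for large ill-posed systems. Their experiments, with up to $10^8$ equations, led them to conclude that the choice of probabilities can strongly affect performance. Here we ask how well a method can do when the right probabilities are not given to it.

### 1.1. The problem under consideration

Let $X,Y$ be real Hilbert spaces and $A_i:X\to Y$ bounded linear operators. We seek the minimal norm solution $x^\dagger$ of a system with inexact data,

$$A_ix=y_i,\qquad \|y_i^\delta-y_i\|\le\delta_i,\qquad i=0,\dots,N-1. \tag{1}$$

The equations are scaled so that $\|A_i\|\le1$. Work is measured in **calls**. A call is one application of one $A_i$ or one $A_i^*$ to a vector.

Each probability vector $q=(q_0,\dots,q_{N-1})$ defines the operator

$$M_q:=\sum_i q_iA_i^*A_i ,$$

which governs the mean of the Landweber–Kaczmarz iteration with sampling law $q$. The solutions that are smooth for *some* sampling law form the set

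$$\mathcal M_{\nu,E}:=\{M_q^\nu\xi:\ \|\xi\|\le E,\ q\text{ a probability vector}\}. \tag{2}$$

The classical source sets [11] correspond to uniform $q$. The set (2) also allows the relevant information to lie in an unknown part of the system.

### 1.2. Starting point and earlier work

The method of [23] is a stochastic version of the projective iteration of Leitão and Svaiter [19]. It draws an equation with fixed probabilities and projects onto a half space containing the solutions. As in [14], equations that are sufficiently well fitted are skipped.

For related iterations with uniform sampling, order optimal rates were proved by Jin, Lu and Zhang [16] and, with a posteriori stopping, by Jin [15].

Censor, Herman and Jiang [7] pointed out that row norms cannot be the best probabilities in general, because they change when the equations are rescaled. Better distributions have been computed by semidefinite programming [9] or by training [26]. Solution dependent distributions are linked to $\ell^1$ representations of the solution; see Elfving [10] and Griebel and Oswald [12].

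The closest complexity result is due to Carmon, Jambulapati, Jin and Sidford [6]. They minimize the maximum of $N$ convex, Lipschitz, $O(1/\epsilon)$-smooth functions to accuracy $\epsilon$ with $N\epsilon^{-2/3}+\sqrt N\epsilon^{-1}$ evaluations, up to polylogarithmic factors. They also show that this is optimal up to such factors. See [3] for the nonsmooth case and [18] for lower bounds for matrix games. Our exponents correspond to those of [6]. These papers do not treat noisy data or reconstruction errors.

### 1.3. Main results

Put

$$\kappa_k:=\frac{N^3}{k^3}+\frac N{k^2}.$$

We construct a method whose output $\hat x_k$ after $k\ge N$ calls satisfies

$$\mathbb E\|\hat x_k-x^\dagger\|^2\le C\inf_{q}\ \inf_{\alpha\ge\kappa_k}\Big\{\alpha\langle x^\dagger,(M_q+\alpha)^{-1}x^\dagger\rangle+\frac1\alpha\sum_iq_i\delta_i^2\Big\}. \tag{3}$$

Throughout, $C$ and $c$ denote positive absolute constants. The bound holds for every consistent system (1) with $\|A_i\|\le1$ and known noise levels. It is minimized over all sampling laws and contains no logarithmic factor.

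A matching lower bound, for linear equations, then gives the minimax rate on $\mathcal M_{\nu,E}$ for $0<\nu\le1/2$ and all $k\ge N$. The computational model is specified in section 5.1.

For example, let $\nu=1/2$, $E=1$ and $\delta_i=\delta\ll1$. The number of calls needed to reach the optimal error $O(\sqrt\delta)$ is of exact order

$$N\delta^{-1/3}+\sqrt N\,\delta^{-1/2}.$$

A method that selects its equations in advance needs at least $cN\delta^{-1/2}$ calls. This applies to the method of [23] with any fixed probabilities, and also to conjugate gradients on the full system.

### 1.4. Outline

Section 2 describes the method. Section 3 analyzes its stochastic inner iteration. Section 4 proves the error and work estimates, including (3). Section 5 proves the lower bounds and the minimax theorem. Section 6 concludes.

## 2. A stochastic Kaczmarz method with adaptive probabilities

### 2.1. Main assumptions

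**(A1)** The exact system (1) is solvable, and $x^\dagger$ is its minimal norm solution.

**(A2)** $\|A_i\|\le1$ for all $i$.

**(A3)** The data $y_i^\delta$ and the noise levels $\delta_i\ge0$ are known.

Assumption (A2) is obtained by dividing each equation by a known bound for its norm. The initial guess is $0$; any other guess is handled by translation.

For $t\ge0$ let $S_t(y):=(1-t/\|y\|)_+\,y$, with $S_t(0)=0$. The part of the $i$th residual that exceeds the noise level is

$$d_i(x):=S_{\delta_i}(A_ix-y_i^\delta).$$

By (1),

$$d_i(x^\dagger)=0,\qquad \|d_i(x)-A_i(x-x^\dagger)\|\le2\delta_i . \tag{4}$$

### 2.2. Description of the method

A *sweep* consists of $O(N)$ stochastic Kaczmarz type steps with fixed probabilities. A *stage* performs several sweeps and adjusts the probabilities between them. The method runs stages with decreasing tolerances.

**Sweeps.** The input consists of $z,f\in X$ and weights $\omega_i\ge1$ with $\Omega:=\sum_i\omega_i\le2N$. A sweep approximately minimizes

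$$P(x):=Q(x)+\langle f,x-z\rangle,\qquad Q(x):=\tfrac12\|x-z\|^2+\tfrac12\sum_i\omega_i^2\|d_i(x)\|^2 .$$

For $\lambda=(\lambda_i)\in Y^N$ define

$$g_i(\lambda_i):=\langle\lambda_i,y_i^\delta\rangle+\delta_i\|\lambda_i\|+\frac{\|\lambda_i\|^2}{2\omega_i^2},$$

$$\mathcal L(x,\lambda):=\tfrac12\|x-z\|^2+\langle f,x-z\rangle+\sum_i\big(\langle\lambda_i,A_ix\rangle-g_i(\lambda_i)\big).$$

The convex conjugate of $g_i$ is $g_i^*(a)=\frac12\omega_i^2\|S_{\delta_i}(a-y_i^\delta)\|^2$, so $P(x)=\max_\lambda\mathcal L(x,\lambda)$. The function $\mathcal L(\cdot,\lambda)$ attains its minimum $D(\lambda)$ at

$$Z(\lambda):=z-f-\sum_iA_i^*\lambda_i .$$

Set $p_i:=\omega_i/\Omega$, $h:=1/(2\Omega)$, $J:=400N$, $v_0:=z$ and $\lambda_0:=0\in Y^N$. For $l=0,\dots,J-1$, draw $i=I_l$ independently with law $p$ and compute

$$
\begin{aligned}
u_l&=\frac{v_l+hZ(\lambda_l)}{1+h},\\
\tilde\lambda_{l,i}&=\frac{2\omega_i}{2\omega_i+1}\,S_{\omega_i\delta_i/2}\Big(\lambda_{l,i}+\frac{\omega_i}2(A_iu_l-y_i^\delta)\Big),\\
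v_{l+1}&=u_l-\frac1{2\omega_i}A_i^*(\tilde\lambda_{l,i}-\lambda_{l,i}).
\end{aligned} \tag{5}
$$

The vector $\lambda_{l+1}$ is obtained from $\lambda_l$ by replacing component $I_l$ with $\tilde\lambda_{l,I_l}$. The sweep returns

$$\bar u:=\frac1J\sum_{l<J}u_l,\qquad \bar\lambda_i:=\frac1J\Big(\sum_{l<J}\lambda_{l,i}+\frac{\lambda_{J,i}}{p_i}\Big).$$

It is **accepted** if

$$P(\bar u)-D(\bar\lambda)\le\tfrac14Q(\bar u). \tag{6}$$

**Stages.** The input consists of $z_0\in X$, a tolerance $\varepsilon>0$ and an integer $m\ge32$. Put $W:=m\varepsilon$. For $b\in Y$ with $\|b\|<W$ define

$$s(b):=1-\frac{\|b\|^2}{W^2},\qquad \psi(b):=\frac{W^2}{768}\big(s(b)^{-2}-1\big).$$

Start with $b_{0,i}=0$ for all $i$. For $t=0,\dots,m-1$ do the following.

1. Set $c_{t,i}:=S_{2\delta_i}(b_{t,i})$ and $\omega_{t,i}:=s(c_{t,i})^{-2}$. If $\sum_i\omega_{t,i}>2N$, the stage **fails**.
2. Run sweeps with $z=z_t$, weights $\omega_{t,i}$ and
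$$f=f_t:=\frac{16}mz_t+\sum_iA_i^*\nabla\psi(c_{t,i})$$
until one is accepted. For that sweep set $x_t:=\bar u$, $Z_t:=Z(\bar\lambda)$ and $Q_t:=Q(\bar u)$.
3. Set $\gamma_t:=\min\{1,W/(9\sqrt{Q_t})\}$, with $\gamma_t=1$ if $Q_t=0$. Update
$$z_{t+1}:=z_t+\gamma_t(Z_t-z_t),\qquad b_{t+1,i}:=c_{t,i}+\gamma_td_i(x_t).$$

The stage also fails if $\sum_t\gamma_t<m/2$. Otherwise it **succeeds** and returns $\sum_t\gamma_tx_t/\sum_t\gamma_t$. Lemma 4.1 shows that $\|b_{t,i}\|<W$ throughout.

**The complete method.** Put

$$\varepsilon_0:=\max_i(\|y_i^\delta\|-\delta_i)_+,\qquad \varepsilon_j:=2^{-j}\varepsilon_0,\qquad x^{(0)}:=0,\qquad m:=32 .$$

If $\varepsilon_0=0$, return $0$. Otherwise, for $j=1,2,\dots$, run stages with input $(x^{(j-1)},\varepsilon_j,m)$, doubling $m$ after every failure, until one succeeds. Its result is $x^{(j)}$. We write $\hat x_k$ for the last $x^{(j)}$ available after $k$ calls.

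**Remark 2.1 (The probabilities).** The vector $b_{t,i}$ accumulates the residuals of equation $i$, after discounting what noise could explain. The probability of this equation grows as $\|b_{t,i}\|$ approaches $W$. Residuals that cancel each other over time need not raise it.

**Remark 2.2 (Work and storage).** A step (5), including the update of $Z(\lambda_l)$, takes two calls. A sweep, including the computation of $f$ and the test (6), takes at most $804N$ calls. The method stores a fixed number of vectors in $X$ and in $Y^N$.

**Remark 2.3 (Origin of the ingredients).** Iteration (5) is a variant of the stochastic primal–dual methods of [1, 8, 27], with square root sampling as in [2]. The test (6) is a relative error criterion of the kind introduced by Solodov and Svaiter [24]. Damping in place of a step size search appears in [5]. The term $16z_t/m$ is an anchor in the sense of Halpern [13], and the $b_{t,i}$ resemble virtual queues [20]. Inverse square weights were used to remove a logarithm from bandit regret bounds in [4]. The proofs below do not rely on results from these papers.

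## 3. Analysis of a sweep

We first estimate the gain of an accepted sweep.

**Lemma 3.1.** *Let (A1)–(A3) hold. If (6) is satisfied, then*

$$\tfrac12\|Z(\bar\lambda)-x^\dagger\|^2\le\tfrac12\|z-x^\dagger\|^2-\langle f,\bar u-x^\dagger\rangle-\tfrac34Q(\bar u).$$

**Proof.** By (4),

$$D(\bar\lambda)+\tfrac12\|Z(\bar\lambda)-x^\dagger\|^2=\mathcal L(x^\dagger,\bar\lambda)\le P(x^\dagger)=\tfrac12\|z-x^\dagger\|^2+\langle f,x^\dagger-z\rangle .$$

By (6), $D(\bar\lambda)\ge\frac34Q(\bar u)+\langle f,\bar u-z\rangle$. Combining the two gives the claim. □

Although $\sum_i\omega_i^2$ can be of order $N^2$, a sweep of length $O(N)$ is enough.

**Proposition 3.2.** *Let (A2) hold. For any $z,f\in X$ and weights $\omega_i\ge1$ with $\Omega\le2N$, a sweep is accepted with probability at least $1/2$.*

**Proof.** Let $x^*$ minimize $P$, and put $\lambda_i^*:=\omega_i^2d_i(x^*)$. Then $x^*=Z(\lambda^*)$, $A_ix^*\in\partial g_i(\lambda_i^*)$ and $P(x^*)=D(\lambda^*)$. Define the nonnegative convex functions

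$$G_i(y):=g_i(y)-g_i(\lambda_i^*)-\langle A_ix^*,y-\lambda_i^*\rangle,$$

$$H_i(a):=g_i^*(a)-g_i^*(A_ix^*)-\langle\lambda_i^*,a-A_ix^*\rangle .$$

They satisfy

$$
\begin{aligned}
P(x)-P(x^*)&=\tfrac12\|x-x^*\|^2+\sum_iH_i(A_ix),\\
D(\lambda^*)-D(\lambda)&=\tfrac12\|Z(\lambda)-x^*\|^2+\sum_iG_i(\lambda_i).
\end{aligned} \tag{7}
$$

Since $H_i\ge0$ and $\nabla H_i$ is $\omega_i^2$-Lipschitz,

$$\|\nabla H_i(a)\|^2\le2\omega_i^2H_i(a),\qquad H_i(a+a')\le2H_i(a)+\omega_i^2\|a'\|^2 . \tag{8}$$

*Step 1. A Lyapunov estimate.* For the analysis, define $\tilde\lambda_{l,i}$ by (5) for every $i$, and put $\Delta_{l,i}:=\tilde\lambda_{l,i}-\lambda_{l,i}$. These vectors and $u_l$ depend only on $I_0,\dots,I_{l-1}$.

The second line of (5) is a proximal step for $g_i$. Its optimality condition is

$$a_{l,i}:=A_iu_l-\frac2{\omega_i}\Delta_{l,i}\in\partial g_i(\tilde\lambda_{l,i}).$$

Hence, by the Fenchel equality,

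$$R_{l,i}:=\langle a_{l,i}-A_ix^*,\tilde\lambda_{l,i}-\lambda_i^*\rangle=G_i(\tilde\lambda_{l,i})+H_i(a_{l,i}).$$

Let

$$V_l:=\tfrac12\|v_l-x^*\|^2+\sum_i\frac{\|\lambda_{l,i}-\lambda_i^*\|^2}{2\omega_i^2},\qquad\text{so that } V_0=Q(x^*).$$

From $u_l-v_l=h(Z(\lambda_l)-u_l)$ we get

$$\tfrac12\|u_l-x^*\|^2-\tfrac12\|v_l-x^*\|^2\le-h\|u_l-x^*\|^2-h\sum_i\langle A_i(u_l-x^*),\lambda_{l,i}-\lambda_i^*\rangle . \tag{9}$$

If $I_l=i$, the second part of $V_l$ changes by

$$\frac1{2\omega_i}\big(\langle A_i(u_l-x^*),\tilde\lambda_{l,i}-\lambda_i^*\rangle-R_{l,i}\big)-\frac{\|\Delta_{l,i}\|^2}{2\omega_i^2},$$

and by (A2),

$$\tfrac12\|v_{l+1}-x^*\|^2-\tfrac12\|u_l-x^*\|^2\le-\frac1{2\omega_i}\langle A_i(u_l-x^*),\Delta_{l,i}\rangle+\frac{\|\Delta_{l,i}\|^2}{8\omega_i^2}.$$

Average these two contributions over $I_l$ and add (9). The inner products cancel, because $p_i/(2\omega_i)=h$. Summation over $l$ yields

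$$\mathbb EV_J+\tau\Theta+\frac38\sum_{l,i}p_i\frac{\mathbb E\|\Delta_{l,i}\|^2}{\omega_i^2}\le V_0, \tag{10}$$

where

$$\tau:=hJ\ge100,\qquad \Theta:=\frac1J\sum_{l<J}\mathbb E\Big[\|u_l-x^*\|^2+\sum_iR_{l,i}\Big].$$

The vector

$$\zeta_i:=\lambda_{J,i}-p_i\sum_l\Delta_{l,i}=\sum_l(\mathbf 1_{I_l=i}-p_i)\Delta_{l,i}$$

is a sum of martingale differences. Thus (10) gives

$$\sum_i\frac{\mathbb E\|\zeta_i\|^2}{\omega_i^2}\le3V_0,\qquad \sum_i\frac{\mathbb E\|\lambda_{J,i}\|^2}{\omega_i^2}\le8V_0,\qquad \mathbb E\|v_J-v_0\|^2\le8V_0 . \tag{11}$$

*Step 2. The primal error.* Since $Jp_i=2\tau\omega_i$,

$$A_i\bar u=\frac1J\sum_la_{l,i}+\frac{\lambda_{J,i}-\zeta_i}{\tau\omega_i^2}.$$

By (7), (8), (11) and convexity,

$$\mathbb E[P(\bar u)-P(x^*)]\le2\Theta+22V_0/\tau^2 .$$

*Step 3. The dual error.* Summing the updates (5) gives $v_J-v_0=\tau(Z(\bar\lambda)-\bar u)$. Therefore

$$\tfrac12\mathbb E\|Z(\bar\lambda)-x^*\|^2\le\Theta+8V_0/\tau^2 .$$

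Next, write

$$G_i(y)=\frac{\|y-\lambda_i^*\|^2}{2\omega_i^2}+\chi_i(y),\qquad \chi_i(y):=\delta_i\|y\|-\langle A_ix^*-y_i^\delta-d_i(x^*),y\rangle .$$

The function $\chi_i$ is nonnegative and sublinear. Moreover $\chi_i(\lambda_{0,i})=0$, and

$$\mathbb E\chi_i(\lambda_{l+1,i})=(1-p_i)\mathbb E\chi_i(\lambda_{l,i})+p_i\mathbb E\chi_i(\tilde\lambda_{l,i}).$$

It follows that

$$\mathbb E\chi_i(\bar\lambda_i)\le\frac1J\,\mathbb E\Big[\sum_{l<J}\chi_i(\lambda_{l,i})+\frac{\chi_i(\lambda_{J,i})}{p_i}\Big]=\frac1J\sum_{l<J}\mathbb E\chi_i(\tilde\lambda_{l,i}).$$

For the quadratic part of $G_i$ we use $\bar\lambda_i=\frac1J\sum_l\tilde\lambda_{l,i}+\zeta_i/(2\tau\omega_i)$, together with $\omega_i\ge1$ and (11). Altogether,

$$\sum_i\mathbb EG_i(\bar\lambda_i)\le2\Theta+V_0/\tau^2 .$$

*Step 4. Acceptance.* Let $\Gamma:=P(\bar u)-D(\bar\lambda)\ge0$. Steps 2 and 3 and the bound $\Theta\le V_0/\tau$ give

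$$\mathbb E\Gamma\le\Big(\frac5\tau+\frac{31}{\tau^2}\Big)V_0\le\frac{V_0}{18}.$$

So $\Gamma\le V_0/9$ with probability at least $1/2$. By (7) and the first inequality in (8),

$$\tfrac12\|\bar u-x^*\|^2+\tfrac12\sum_i\omega_i^2\|d_i(\bar u)-d_i(x^*)\|^2\le\Gamma .$$

The triangle inequality now gives $\sqrt{Q(\bar u)}\ge\sqrt{V_0}-\sqrt\Gamma$. If $\Gamma\le V_0/9$, the right-hand side is at least $2\sqrt\Gamma$, and (6) follows. □

## 4. Regularization properties and work estimates

Assumptions (A1)–(A3) hold throughout this section. Both accuracy and work are controlled by

$$\Phi(\varepsilon):=\inf_{w\in Y^N}\Big\{\Big\|x^\dagger-\sum_iA_i^*w_i\Big\|^2+\sum_i(\delta_i+\varepsilon)\|w_i\|\Big\}.$$

This function is nondecreasing, and $\Phi(2\varepsilon)\le2\Phi(\varepsilon)$. It is used only in the analysis.

**Lemma 4.1 (Energy estimate).** *In every stage, $\|b_{t,i}\|<W$ for all $t$ and $i$. The energy $\mathcal E_t:=\frac12\|z_t-x^\dagger\|^2+\sum_i\psi(b_{t,i})$ satisfies*

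$$\mathcal E_{t+1}+\frac{\gamma_tQ_t}4+\frac{16\gamma_t}m\Big(\tfrac12\|x_t-x^\dagger\|^2+\langle x^\dagger,x_t-x^\dagger\rangle\Big)\le\mathcal E_t . \tag{12}$$

**Proof.** Differentiation gives

$$\nabla\psi(b)=\frac{b}{192\,s(b)^3},\qquad 0\le\nabla^2\psi(b)\le\frac1{32\,s(b)^4}.$$

If $\|b\|<W$ and $\|e\|\le Ws(b)/6$, then $s\ge s(b)/2$ on the segment from $b$ to $b+e$. Hence $\|b+e\|<W$ and

$$\psi(b+e)\le\psi(b)+\langle\nabla\psi(b),e\rangle+\tfrac14s(b)^{-4}\|e\|^2 . \tag{13}$$

Assume inductively that $\|b_{t,i}\|<W$. Since $\omega_{t,i}\|d_i(x_t)\|\le\sqrt{2Q_t}$, the choice of $\gamma_t$ ensures that

$$\gamma_t\|d_i(x_t)\|\le Ws(c_{t,i})/6 .$$

Thus (13) applies with $b=c_{t,i}$ and $e=\gamma_td_i(x_t)$. In particular $\|b_{t+1,i}\|<W$.

As $\psi$ is convex and radial,

$$\psi(c_{t,i})+2\delta_i\|\nabla\psi(c_{t,i})\|\le\psi(b_{t,i}).$$

Together with (13), (4) and $\gamma_t\le1$, this gives

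$$\psi(b_{t+1,i})\le\psi(b_{t,i})+\gamma_t\langle A_i^*\nabla\psi(c_{t,i}),x_t-x^\dagger\rangle+\frac{\gamma_t}4\omega_{t,i}^2\|d_i(x_t)\|^2 .$$

By lemma 3.1 and convexity,

$$\tfrac12\|z_{t+1}-x^\dagger\|^2\le\tfrac12\|z_t-x^\dagger\|^2-\gamma_t\langle f_t,x_t-x^\dagger\rangle-\tfrac34\gamma_tQ_t .$$

When we add these inequalities, the terms with $\nabla\psi$ cancel. To obtain (12), use

$$\langle z_t,x_t-x^\dagger\rangle\ge\tfrac12\|x_t-x^\dagger\|^2-\tfrac12\|x_t-z_t\|^2+\langle x^\dagger,x_t-x^\dagger\rangle$$

and, since $m\ge32$,

$$\frac8m\|x_t-z_t\|^2+\frac14\sum_i\omega_{t,i}^2\|d_i(x_t)\|^2\le\frac{Q_t}2 . \qquad\square$$

**Proposition 4.2.** *Consider a stage with $\|z_0-x^\dagger\|^2\le128\,\Phi(\varepsilon)$, and put $K:=\Phi(\varepsilon)/\varepsilon^2$.*

*(a) If the stage succeeds, its result $x$ satisfies*

$$\|x-x^\dagger\|^2\le64\,\Phi(\varepsilon),\qquad \|A_ix-y_i^\delta\|\le5\delta_i+2\varepsilon\quad\text{for all }i.$$

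*(b) The stage cannot fail if $m\ge44K^{1/3}+314\sqrt{K/N}$.*

**Proof.** Suppose that $T\le m$ steps have been completed. Each thresholding changes $b_{t,i}$ by at most $2\delta_i$, and $\|b_{T,i}\|<m\varepsilon$. With (4) we obtain

$$\Big\|\sum_{t<T}\gamma_td_i(x_t)\Big\|\le m(\varepsilon+2\delta_i),\qquad \Big\|\sum_{t<T}\gamma_tA_i(x_t-x^\dagger)\Big\|\le m(\varepsilon+4\delta_i). \tag{14}$$

Write $x^\dagger=r+\sum_iA_i^*w_i$, with $w$ arbitrary. The second bound in (14) and Young's inequality give

$$\sum_{t<T}\gamma_t\langle x^\dagger,x_t-x^\dagger\rangle\ge-\frac14\sum_{t<T}\gamma_t\|x_t-x^\dagger\|^2-m\|r\|^2-m\sum_i(\varepsilon+4\delta_i)\|w_i\| .$$

Sum (12) over $t<T$ and optimize over $w$. Since $\mathcal E_0\le64\Phi(\varepsilon)$,

$$\sum_i\psi(b_{T,i})+\frac14\sum_{t<T}\gamma_tQ_t+\frac4m\sum_{t<T}\gamma_t\|x_t-x^\dagger\|^2\le128\,\Phi(\varepsilon). \tag{15}$$

(a) Here $T=m$ and $\sum_t\gamma_t\ge m/2$. The error bound follows from (15) by convexity. The residual bound follows from the first inequality in (14) and $\|A_ix_t-y_i^\delta-d_i(x_t)\|\le\delta_i$.

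(b) By (15) and $\psi(c_{T,i})\le\psi(b_{T,i})$,

$$\sum_i\omega_{T,i}\le N+\frac{768\cdot128\,K}{m^2}\le2N .$$

So the stage never fails in step 1. If $\gamma_t<1$, then $\gamma_tQ_t>W^2/81$. By (15), the number of such $t$ is at most $324\cdot128\,K/m^2\le m/2$. Hence $\sum_t\gamma_t\ge m/2$. □

**Theorem 4.3 (Accuracy and work).** *Let $\varepsilon_0>0$ and $K_j:=\Phi(\varepsilon_j)/\varepsilon_j^2$. Almost surely, all $x^{(j)}$ are produced, and*

$$\|x^{(j)}-x^\dagger\|^2\le64\,\Phi(\varepsilon_j),\qquad \|A_ix^{(j)}-y_i^\delta\|\le5\delta_i+2\varepsilon_j\quad\text{for all } i.$$

*The total number of accepted sweeps needed to produce $x^{(j)}$ is at most $C(K_j^{1/3}+\sqrt{K_j/N})$. The expected number of calls is at most*

$$C\big(NK_j^{1/3}+\sqrt{NK_j}\big).$$

**Proof.** By proposition 3.2, every repetition of sweeps ends almost surely.

We have $\|y_i\|\le\varepsilon_0+2\delta_i$. If $x^\dagger=r+\sum_iA_i^*w_i$, then

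$$\|x^\dagger\|^2=\langle r,x^\dagger\rangle+\sum_i\langle w_i,y_i\rangle\le\tfrac12\|r\|^2+\tfrac12\|x^\dagger\|^2+\sum_i(\varepsilon_0+2\delta_i)\|w_i\| .$$

Therefore

$$\|x^\dagger\|^2\le4\Phi(\varepsilon_0). \tag{16}$$

The error and residual bounds thus hold for $j=0$. They follow for all $j$ by induction, using $\Phi(\varepsilon_{j-1})\le2\Phi(\varepsilon_j)$ and proposition 4.2(a).

Since $\varepsilon_0\le\|x^\dagger\|$, (16) gives $K_0\ge1/4$. Also $2K_j\le K_{j+1}\le4K_j$. Hence the numbers

$$m_j^*:=44K_j^{1/3}+314\sqrt{K_j/N}$$

exceed $16$ and grow at least by the factor $2^{1/3}$ with each $j$. By proposition 4.2(b), the successful stage at level $j$ has length at most $2m_j^*$. The failed stages up to that point have distinct lengths, all smaller powers of two, so their total length is at most $2m_j^*$. Summing a geometric series gives the bound on accepted sweeps. The bound on calls follows from proposition 3.2 and remark 2.2. □

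We can now state the main upper bound.

**Theorem 4.4 (Oracle inequality).** *Let (A1)–(A3) hold. For every $k\ge N$,*

$$\mathbb E\|\hat x_k-x^\dagger\|^2\le C\inf_{w\in Y^N}\Big\{\Big\|x^\dagger-\sum_iA_i^*w_i\Big\|^2+\sum_i\delta_i\|w_i\|+\kappa_k\Big(\sum_i\|w_i\|\Big)^2\Big\}. \tag{17}$$

*Consequently, (3) holds.*

**Proof.** Fix $w$. Let $\beta$ be the sum of the first two terms in braces, and let $\rho:=\sum_i\|w_i\|$. If $\varepsilon_0=0$, then (16) still holds and proves (17). So assume $\varepsilon_0>0$.

Suppose that $n$ sweeps have been accepted within $k$ calls, and that $\hat x_k=x^{(j)}$. Since $x^{(j+1)}$ is not yet available, theorem 4.3 gives $n+1\le C(K_j^{1/3}+\sqrt{K_j/N})$. Hence

$$\varepsilon_j^2\le C\vartheta\,\Phi(\varepsilon_j),\qquad \vartheta:=\frac1{(n+1)^3}+\frac1{N(n+1)^2}.$$

Inserting this in $\Phi(\varepsilon_j)\le\beta+\rho\varepsilon_j$ gives $\Phi(\varepsilon_j)\le2\beta+C\rho^2\vartheta$.

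At least $n_0:=\lfloor k/(804N)\rfloor$ sweeps are completed. Each is accepted with conditional probability at least $1/2$. So $n$ stochastically dominates a binomial variable with parameters $n_0$ and $1/2$, and $\mathbb P(n<n_0/4)\le e^{-n_0/8}$. Thus $\mathbb E\vartheta\le C\kappa_k$, and (17) follows from theorem 4.3.

To prove (3), fix $q$ and $\alpha\ge\kappa_k$. Put $u:=(M_q+\alpha)^{-1}x^\dagger$ and $w_i:=q_iA_iu$. Then $x^\dagger-\sum_iA_i^*w_i=\alpha u$. By the Cauchy–Schwarz and Young inequalities,

$$\rho\le\|M_q^{1/2}u\|,\qquad \sum_i\delta_i\|w_i\|\le\alpha\|M_q^{1/2}u\|^2+\frac1\alpha\sum_iq_i\delta_i^2 .$$

It remains to note that $\alpha^2\|u\|^2+\alpha\|M_q^{1/2}u\|^2=\alpha\langle x^\dagger,(M_q+\alpha)^{-1}x^\dagger\rangle$. □

**Corollary 4.5.** *Let (A1)–(A3) hold.*

*(a) If $k\to\infty$ and $\max_i\delta_i\to0$, with no relation between them, then $\mathbb E\|\hat x_k-x^\dagger\|^2\to0$.*

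*(b) If $x^\dagger\in\mathcal M_{\nu,E}$ with $0<\nu\le1/2$, and $\delta_i\le\delta$ for all $i$, then for $k\ge N$,*

$$\mathbb E\|\hat x_k-x^\dagger\|^2\le CE^2\Big(\kappa_k^{2\nu}+(\delta/E)^{\frac{4\nu}{2\nu+1}}\Big).$$

*(c) Let all $\delta_i=0$. For any probability vector $q$, let $x^q_0=0$ and*

$$x^q_{l+1}=x^q_l-A_{I_l}^*(A_{I_l}x^q_l-y_{I_l}),$$

*with independent indices of law $q$. If $n\ge1$ and $k\ge Nn^{1/3}+\sqrt{Nn}$, then*

$$\mathbb E\|\hat x_k-x^\dagger\|^2\le\frac Cn\sum_{l<n}\mathbb E\|x_l^q-x^\dagger\|^2 .$$

**Proof.** (a) The solution $x^\dagger$ lies in the closure of $\sum_i\mathcal R(A_i^*)$. Apply (17).

(b) We have $\alpha\mu^{2\nu}/(\mu+\alpha)\le\alpha^{2\nu}$ for $\mu\ge0$. Apply (3) with $\alpha=\max\{\kappa_k,(\delta/E)^{2/(2\nu+1)}\}$.

(c) By Jensen's inequality, $\mathbb E\|x_l^q-x^\dagger\|^2\ge\|(I-M_q)^lx^\dagger\|^2$. For $\mu\in[0,1]$ put $a:=1-(1-\mu)^2\le2\mu$. From $(1-a)^n\le1/(1+na)$ we get

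$$\frac1n\sum_{l<n}(1-\mu)^{2l}\ge\frac1{1+2n\mu}.$$

Since $\kappa_k\le2/n$, the claim follows from (3) with $\alpha=2/n$ and the spectral theorem. □

For scalar equations with unit rows, the iteration in (c) is the randomized Kaczmarz method. The bound then compares our method with the best choice of its probabilities for the given solution.

## 5. Lower bounds

### 5.1. The computational model

In this section $X=Y=\ell^2$. A **method with $k$ calls** receives the data and the noise levels, makes at most $k$ calls, and returns an element $\hat x\in X$.

Before each call, and before the output, it may draw a random element of a finite set. This set and its law may depend on the past. The calls and the output are arbitrary functions of the input, the draws and the previous answers. There is no restriction on memory or computation, and no linear span assumption.

A method is **nonadaptive** if the indices of the equations it calls are drawn in advance. Their law may depend on the data. The vectors in the calls may still depend on previous answers.

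### 5.2. A benchmark family of systems

We use the chain construction for linear equations (see [21, 22]) and, following [6], distribute its links randomly among the equations.

**Theorem 5.1.** *Let $0<\nu\le1/2$, $E>0$ and $k\ge N$, and fix any noise levels. For every method with $k$ calls there is a system with $\|A_i\|=1$, $y_i^\delta=y_i$ and $x^\dagger\in\mathcal M_{\nu,E}$ for which*

$$\mathbb E\|\hat x-x^\dagger\|^2\ge cE^2\kappa_k^{2\nu}.$$

*For every nonadaptive method there is such a system for which*

$$\mathbb E\|\hat x-x^\dagger\|^2\ge cE^2(N/k)^{4\nu}.$$

**Proof.** *Step 1. The systems.* Let $L:=\lceil14k/N\rceil$. Take orthonormal vectors $e_0,\dots,e_L\in X$ and $\varphi_0,\dots,\varphi_L\in Y$, to be chosen in step 2. Define the links $a_1:=e_1/2$ and $a_j:=(e_j-e_{j-1})/2$ for $2\le j\le L$.

For a map $\sigma:\{1,\dots,L\}\to\{0,\dots,N-1\}$ with $\sigma(1)=0$, and for $\eta>0$, set

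$$A_ix:=\langle e_0,x\rangle\varphi_0+\sum_{j:\,\sigma(j)=i}\langle a_j,x\rangle\varphi_j,\qquad x^\dagger:=\eta\sum_{j=1}^Le_j .$$

Then $\|A_i\|=1$. The data are $y_0=\eta\varphi_1/2$ and $y_i=0$ for $i\neq0$, whatever $\sigma$ is. Moreover,

$$x^\dagger=\sum_iA_i^*w_i,\qquad w_i:=2\eta\sum_{j:\,\sigma(j)=i}(L-j+1)\varphi_j .$$

In particular, $x^\dagger$ is the minimal norm solution.

Suppose that $\sigma$ takes at most $n$ values. Then $\rho:=\sum_i\|w_i\|\le2\eta\sqrt n\,L^{3/2}$. For $q_i:=\|w_i\|/\rho$ we have $\sum_{q_i>0}\|w_i\|^2/q_i=\rho^2$. Hence $x^\dagger=M_q^{1/2}\xi'$ with $\|\xi'\|\le\rho$. By the interpolation inequality, $\xi:=M_q^{1/2-\nu}\xi'$ satisfies

$$\|\xi\|\le\|x^\dagger\|^{1-2\nu}\rho^{2\nu}\le\eta\sqrt L\,(4nL^2)^\nu .$$

Thus $x^\dagger\in\mathcal M_{\nu,E}$ if we fix $\eta$ by

$$\eta^2L=E^2(4nL^2)^{-2\nu}. \tag{18}$$

We take $n=\min\{L,N\}$ for the first assertion and $n=2$ for the second.

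*Step 2. Choice of the vectors.* Divide a run into phases, beginning with phase $1$. For $t<L$, phase $t$ ends with its first call to equation $\sigma(t+1)$.

Consider a simulated run in which a call in phase $t$ is answered using only the term with $e_0$ and the links $j\le t$. The call that ends the phase uses link $t+1$ as well.

Choose $e_0,e_1,\varphi_0,\varphi_1$ arbitrarily, and suppose that $e_j,\varphi_j$ are chosen for $j\le t$. Given $\sigma$ and the draws, these vectors determine the arguments of all simulated calls in phases $1,\dots,t$, and any output made in those phases. There are finitely many maps $\sigma$ and finitely many sequences of draws, so only finitely many arguments and outputs occur. Choose $e_{t+1}$ and $\varphi_{t+1}$ orthogonal to those lying in $X$ and $Y$ respectively, and to the vectors already chosen.

With this choice, links $j\ge t+2$ contribute nothing to any call in phase $t$. Link $t+1$ occurs only in equation $\sigma(t+1)$. So the simulated answers are the true ones.

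If the run ends in phase $T$, its output is orthogonal to $e_{T+1},\dots,e_L$. Hence

$$\|\hat x-x^\dagger\|^2\ge\eta^2(L-T). \tag{19}$$

*Step 3. General methods.* Let $\sigma(2),\dots,\sigma(L)$ be independent and uniformly distributed. At the start of phase $t<L$, the history is independent of $\sigma(t+1)$. Until that equation is called, the answers do not depend on $\sigma(t+1)$ either.

Thus, with conditional probability at least $1/2$, the phase is not ended by one of its first $\lfloor N/2\rfloor$ calls. Call such a phase long. Every long phase except possibly the last contains more than $N/2$ calls, so there are at most $2k/N+1$ long phases. At least $T-1$ phases with $t<L$ are started. Therefore

$$\tfrac12(\mathbb ET-1)\le2k/N+1,\qquad\text{and so}\qquad \mathbb ET\le7k/N\le L/2 .$$

By (18) and (19), some $\sigma$ gives a mean square error of at least $\frac12E^2(4nL^2)^{-2\nu}$. For $n=\min\{L,N\}$ we have $1/(nL^2)\ge c\kappa_k$. This proves the first assertion.

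*Step 4. Nonadaptive methods.* The law of the indices is the same for every $\sigma$. Some equation $i_*$ receives at most $k/N$ calls in expectation. Take $\sigma(j)=i_*$ for all $j\ge2$. Then $\mathbb ET\le1+k/N\le L/2$, and (18) and (19) with $n=2$ give the second assertion. □

### 5.3. The minimax rate

Let $\mathcal R_{\nu,E}(N,k,\delta)$ be the infimum, over methods with $k$ calls, of the worst mean square error. The worst case is taken over all systems of $N$ equations on $\ell^2$ with $\|A_i\|\le1$ and $x^\dagger\in\mathcal M_{\nu,E}$, and over all data with noise levels $\delta_i=\delta$.

**Theorem 5.2.** *For $N\ge1$, $k\ge N$, $0<\nu\le1/2$, $E>0$ and $0\le\delta\le E$,*

$$c\ \le\ \frac{\mathcal R_{\nu,E}(N,k,\delta)}{E^2\big(\kappa_k^{2\nu}+(\delta/E)^{4\nu/(2\nu+1)}\big)}\ \le\ C .$$

*The method of section 2 attains the upper bound for all these parameters simultaneously.*

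**Proof.** The upper bound is corollary 4.5(b). Theorem 5.1 gives the first term of the lower bound.

For the second term let $\delta>0$ and $a:=(\delta/E)^{1/(2\nu+1)}\le1$. Take $A_ix:=a\langle e_0,x\rangle\varphi_0$ for all $i$, with unit vectors $e_0,\varphi_0$. Both vectors $\pm Ea^{2\nu}e_0$ belong to $\mathcal M_{\nu,E}$ and are compatible with $y_i^\delta=0$. For one of them the mean square error is at least $E^2a^{4\nu}$. □

**Remark 5.3 (The restriction $\nu\le1/2$).** When $q$ is unknown, more smoothness does not improve the worst case dependence on the noise.

Let $0<\delta\le E$, and take two scalar equations with unit rows $a,a'$ satisfying $\langle a,a'\rangle=1-2\delta/E$. The vectors $Ea$ and $Ea'$ belong to $\mathcal M_{\nu,E}$ for every $\nu$, with $q$ a point mass. Their data differ by $2\delta$ in each equation, while $\|Ea-Ea'\|^2=4E\delta$. So no method can guarantee a mean square error below $E\delta$, which is the rate for $\nu=1/2$.

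## 6. Conclusions

We determined, up to absolute constants, the cost of solving a large linear ill-posed system whose solution has Hölder smoothness $\nu\le1/2$ for an unknown sampling law. Probabilities computed from accumulated residuals attain the optimal rate for every $N$ and every budget $k\ge N$. For exact data and $\nu=1/2$, the worst case mean square error after $m\le N$ passes over the data is of order $m^{-3}$. With equations selected in advance it is at least of order $m^{-2}$.

The results have three limitations. The constants in the algorithm are large, and we have not tested it numerically. The method needs the noise levels and bounds for the operator norms. Finally, the upper bounds hold in all Hilbert spaces, but the lower bounds use spaces of unrestricted dimension. For $Y=\mathbb R$, for example, $N$ adjoint calls reveal the whole system, and a lower bound would also have to account for arithmetic or storage.
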